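# Sharp Scaling Conditions for the Robust Lasso in Generalized Linear Models with Heavy-Tailed Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Tsay and Wu analyzed an $\ell_1$ penalized likelihood with truncated covariates for time series, and conjectured that their scaling conditions can be relaxed. We determine how far. Suppose that the response is bounded, the coefficient vector is $s$-sparse with bounded $\ell_1$ norm, the covariance and information matrices are well conditioned, dependence decays geometrically, and each covariate has $q\ge6$ moments. At the usual penalty level $\lambda$, their error bounds, and under incoherence their support guarantee, hold when $s^{(q-1)/(q-2)}\lambda$ is small. For $q=6$ this replaces $s^2\lambda$ and $s^3\lambda$ by $s^{5/4}\lambda$. An i.i.d. logistic model with $p\ge n^2$ shows that the exponent cannot be lowered: for $q=6$ the worst-case squared error jumps at the threshold from order $\lambda^{6/5}$ to order $\lambda^{4/5}$. In an $\ell_2$ norm augmented by a small $\ell_1$ term, the same exponent limits the global minimizers of the penalized likelihood for every symmetric monotone penalty, including best subset selection. The barrier is not information theoretic. For logistic regression under the same assumptions, a convex loss with unbounded slope needs no scaling condition, and it is minimax optimal for i.i.d. data with $p\ge n^2$.

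*Keywords:* generalized linear model, heavy tails, lower bound, support recovery, time series.

## 1. Introduction

Covariates in finance and economics are often numerous, serially dependent and heavy-tailed. A simple remedy for the tails is to truncate each covariate before running the Lasso. This was proposed for linear models in [3], and applied to generalized linear models (GLMs) in [22] for independent data and in [4] for time series. Guarantees for GLMs usually come with a scaling condition, which restricts the sparsity $s$ in terms of the sample size $n$ and the dimension $p$.

For independent data these conditions have been studied at length. [7] needs only $n\gtrsim s\log p$ when all linear combinations of the covariates are sub-Gaussian. For bounded covariates, [14, 15] require $n\gtrsim s^2\log p$; see also [1]. The support recovery results of [6, 11] require $n\gtrsim s^3\log p$. For time series with six moments per covariate, [4] takes $\lambda\asymp(\log n)\sqrt{(\log p)/n}$ and assumes $s^2\lambda\le c$ for estimation (their Theorem 3.3) and $s^3\lambda\le c$ for support recovery (their Corollary 3.3). Up to logarithms, these read $n\gtrsim s^4$ and $n\gtrsim s^6$. The authors conjecture that better concentration inequalities would weaken their scaling conditions.

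The closest lower bounds known to us concern linear models. [21] treats coordinate-separable penalties and [8] treats the Lasso, both on ill conditioned designs. [2] shows that convex penalized estimators suffer when the penalty is too weak to suppress noise, a mechanism we also use. [5] uses rare large entries to defeat basis pursuit. Our obstruction comes from the bounded slope of the loss, and it occurs with a well conditioned information matrix.

We prove three results under the assumptions of Section 3.1, which allow $q\ge6$ moments and a bounded response. Put

$$\nu=\frac{q-1}{q-2}.$$

1. The condition $s^\nu\lambda\le c$ suffices for both conclusions of [4]. With six moments this is $n\gtrsim s^{5/2}$ up to logarithms. The proof uses the same Bernstein inequality as [4].
2. The exponent $\nu$ is sharp. The example, which has $p\ge n^2$, is i.i.d., so no inequality for dependent data can lower it. Neither can another symmetric monotone penalty or another truncation level $\tau\ge1$, when the error is measured in the norm (3) below.
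3. In logistic regression, a change of loss removes the scaling condition.

Section 2 defines the estimators. Section 3 gives the upper and lower bounds, and Section 4 the modified loss. Section 5 discusses what remains open. Concentration inequalities and proofs are in the appendices.

### 1.1. Notation

We write $|x|_t$ for the $\ell_t$ norm of a vector and $\|G\|_t=(\mathbb E|G|^t)^{1/t}$. For a matrix, $|A|_\infty$ is the largest absolute entry and $\|A\|_\infty$ the largest absolute row sum. The vector $x_S$ is the restriction of $x$ to $S$, padded with zeros when needed. For a stationary process $(G_i)$, let $P_nG=n^{-1}\sum_{i=1}^nG_i$ and $PG=\mathbb EG_0$. We omit the time index inside $P_n$ and $P$. Positive constants $c,C$ may change from line to line and never depend on $n,p,s$. Throughout, $n\ge4$ and $p\ge3$.

## 2. The Model

### 2.1. The robust Lasso

We observe $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, with $\mathbb E(Y_i\mid X_i)=r'(X_i^\top\beta^*)$. The likelihood loss is $R(z,y)=r(z)-yz$. Logistic regression has $Y_i\in\{0,1\}$ and $r(z)=\log(1+e^z)$. Given $\tau$, set

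$$\widetilde X_{ij}=\operatorname{sgn}(X_{ij})\min(|X_{ij}|,\tau),\qquad \mathcal R_n(\beta)=P_nR(\widetilde X^\top\beta,Y).$$

The robust Lasso of [4] is

$$\hat\beta\in\arg\min_\beta\{\mathcal R_n(\beta)+\lambda|\beta|_1\}.\tag{1}$$

### 2.2. Other penalties and losses

Our lower bounds cover global minimizers

$$\hat\beta\in\arg\min_\beta\{\mathcal R_n(\beta)+\Omega(\beta)\}.\tag{2}$$

Call $\Omega:\mathbb R^p\to[0,\infty]$ *symmetric monotone* if $\Omega(0)<\infty$, $\Omega$ is invariant under permutations of the coordinates, and $\Omega(\beta)\le\Omega(\beta')$ whenever $|\beta_j|\le|\beta_j'|$ for all $j$. Examples are the Lasso, elastic net, Slope, SCAD, MCP and $\ell_0$ penalties, and constraints on any of them.

For binary responses we also allow $R(z,y)=\ell((2y-1)z)$. Call this a *bounded-slope loss* if $\ell$ is nonnegative, convex and twice continuously differentiable, $\ell'$ and $\ell''$ are bounded, $\ell'(0)\ne0$ and $\ell''(0)>0$. The logistic likelihood is the case $\ell(t)=\log(1+e^{-t})$.

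With $\lambda_0=\sqrt{(\log p)/n}$, we measure the error of (2) by

$$|\Delta|_*=|\Delta|_2+\lambda_0|\Delta|_1.\tag{3}$$

This is at most $2|\Delta|_2$ if $\Delta$ has at most $n/\log p$ nonzero entries. All our upper bounds for $|\Delta|_2$ also hold for $|\Delta|_*$, because they come with $|\Delta|_1\le C$.

## 3. Asymptotic Properties

### 3.1. Temporal dependence and assumptions

Let $(X_i,Y_i)$ be a fixed measurable function of $(\ldots,\varepsilon_{i-1},\varepsilon_i)$, where the $\varepsilon_i$ are i.i.d. For a real process $(G_i)$ of this form, let $G_i'$ be obtained by replacing $\varepsilon_0$ with an independent copy. Following [4, 19], put

$$\delta_{i,t}(G)=\|G_i-G_i'\|_t,\qquad \|G_\cdot\|_{t,\mathrm{GMC}}=\sup_{l\ge0}\rho^{-l}\sum_{i\ge l}\delta_{i,t}(G).$$

Fix $K,L,\kappa>0$, $\rho\in(0,1)$ and $6\le q<\infty$.

**Assumption 1.** We have $|Y_i|\le K$, $|r'|\le K$ and $0\le r''\le K$, and $r''$ is $K$-Lipschitz.

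**Assumption 2.** For all $j$, the norms $\|X_{ij}\|_q$, $\|X_{\cdot j}\|_{6,\mathrm{GMC}}$ and $\|Y_\cdot\|_{4,\mathrm{GMC}}$ are at most $K$.

**Assumption 3.** The support $S$ of $\beta^*$ has at most $s$ elements, and $|\beta^*|_1\le L$.

**Assumption 4.** The matrices $H=\mathbb E\,r''(X_i^\top\beta^*)X_iX_i^\top$ and $\Sigma=\mathbb EX_iX_i^\top$ satisfy $\lambda_{\min}(H)\ge\kappa$ and $\lambda_{\max}(\Sigma)\le K$.

For $q=6$ this is the setting of Theorem 3.3 in [4] with a bounded response, as in their Corollary 3.2. Boundedness is automatic in an exponential family whose mean function $r'$ is bounded on $\mathbb R$.

Put $\lambda_n=\lambda_0\log n$. For i.i.d. observations, every statement below also holds with $\lambda_n=\lambda_0$. We assume $\lambda_n\le1$. The upper bounds use $\tau=\lambda_n^{-1/2}$, the order chosen in [4].

### 3.2. Rate of convergence for the robust Lasso

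Define

$$m=\lambda_n^{-1/(q-1)},\qquad \zeta=m\lambda_n=m^{2-q}=\lambda_n^{1/\nu},$$

$$D(\Delta)=\mathcal R_n(\beta^*+\Delta)-\mathcal R_n(\beta^*)-\nabla\mathcal R_n(\beta^*)^\top\Delta.$$

The level $m$ appears only in the analysis. The following global inequality replaces local restricted strong convexity.

**Lemma 3.1.** *Under Assumptions 1–4, with probability at least $1-p^{-1}$,*

$$|\Delta|_2^2\le C(1+m|\Delta|_1)D(\Delta)+C\zeta|\Delta|_1^2\qquad\text{for all }\Delta\in\mathbb R^p.$$

**Theorem 3.1.** *Suppose Assumptions 1–4 hold, and let $\lambda=C_1\lambda_n$ for a sufficiently large constant $C_1\ge1$. With probability at least $1-p^{-1}$, every solution of (1) has the following properties.*

*(i) For any $s$, $|\hat\beta-\beta^*|_1\le4L$ and $|\hat\beta-\beta^*|_2^2\le C\lambda_n^{1/\nu}$.*

*(ii) If $s^\nu\lambda_n\le c$, then $|\hat\beta-\beta^*|_2^2\le Cs\lambda_n^2$ and $|\hat\beta-\beta^*|_1\le Cs\lambda_n$.*

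*(iii) If $s^\nu\lambda_n\le c$ and $\|H_{S^cS}H_{SS}^{-1}\|_\infty\le\eta<1$, then $\hat\beta_{S^c}=0$ and $|\hat\beta-\beta^*|_\infty\le2\|H_{SS}^{-1}\|_\infty\lambda$.*

*The required size of $C_1$ depends on $K,L,\kappa,\rho,q$, and in (iii) on $\eta$. The constants $c,C$ depend on these and on $C_1$.*

### 3.3. Lower bounds

Let $\mathcal P(s)$ be the class of i.i.d. logistic models that satisfy Assumptions 1–4 with $K=6$, $L=1$ and $\kappa=1/60$.

**Example 3.1.** Let $k\ge4$ be a power of two, $p>2k$ and $0<b\le k^{-1/2}$. Split the coordinates into blocks $S_1,S_2$ of size $k$ and a remaining block $S_3$. Let $h_1=\mathbf 1,h_2,\ldots,h_k$ be the rows of a Hadamard matrix. Put $B=k^{1/(q-2)}$ and $\pi=k^{-q/(q-2)}$, so that

$$\pi B^q=1,\qquad \pi B^2k=1,\qquad \pi B=k^{-\nu}.\tag{4}$$

Independently, draw uniform signs $\xi,\xi'$, a uniform sign vector $\chi$ indexed by $S_3$, a uniform index $a\in\{2,\ldots,k\}$, and a type. With $\varpi=(1-\pi)/3\in[1/4,1/3]$, define $X$ as follows.

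| Type | Probability | $X_{S_1}$ | $X_{S_2}$ | $X_{S_3}$ |
|---|---|---|---|---|
| 0 | $\pi$ | $\xi B\mathbf 1$ | $-\xi B\mathbf 1$ | $0$ |
| 1 | $\varpi$ | $\xi h_a$ | $0$ | $0$ |
| 2 | $\varpi$ | $0$ | $\xi h_a+\xi'k^{-1/2}\mathbf 1$ | $0$ |
| 3 | $\varpi$ | $0$ | $0$ | $\chi$ |

Let $\beta^*=(b\mathbf 1,b\mathbf 1,0)$, draw $Y$ from the logistic model, and take $n$ independent copies.

**Lemma 3.2.** *In Example 3.1, $\mathbb EX=0$, $|X^\top\beta^*|\le1$, $H_{S^cS}=0$ and $\|H_{SS}^{-1}\|_\infty\le C$. The model belongs to $\mathcal P(s)$ if $2k\le s$ and $2bk\le1$.*

Only rows of type 0 carry information on $\sum_{j\in S_1}\beta_j$. By (4), they obey the moment bound and give curvature of order one in that direction. Yet they resist the removal of $\beta_{S_1}$ with a slope of only $O(k^{-\nu})$ per unit of $\ell_1$ norm, while spurious covariates offer a slope of order $\lambda_0$.

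**Theorem 3.2.** *Fix $\alpha\in(0,1)$ and a bounded-slope loss. There are $c,C>0$, depending only on $\alpha$ and the loss, with the following property. Consider Example 3.1 with $p\ge n^2$, $\lambda_0\le c$ and $\lambda_0\le b\le k^{-1/2}$. With probability at least $1-\alpha$, the following hold simultaneously for all $\tau\in[1,\infty]$, all symmetric monotone $\Omega$ and all solutions of (2).*

*(i) If $\Omega=\lambda|\cdot|_1$ with $\lambda\ge\lambda_0$ and $k^\nu\lambda\ge C$, then $|\hat\beta-\beta^*|_1\ge bk/2$ and $|\hat\beta-\beta^*|_2\ge b\sqrt k/2$.*

*(ii) If $\Omega$ is convex and $k^\nu\lambda_0\ge C$, then $|\hat\beta-\beta^*|_*\ge cb\sqrt k$.*

*(iii) If $k^\nu\lambda_0^2\ge Cb$, then $|\hat\beta-\beta^*|_*\ge cb\sqrt k$, whether or not $\Omega$ is convex.*

Since $|\beta^*|_2=b\sqrt{2k}$, these estimators do no better in order than the zero vector. The event does not depend on $\tau$ or $\Omega$, so both may be chosen from the data.

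**Corollary 3.1.** *Fix $\alpha\in(0,1)$ and a bounded-slope loss, and let $p\ge n^2$. For each statement below there is a model in $\mathcal P(s)$ in which it holds with probability at least $1-\alpha$, for all $\tau\ge1$. The constants depend on $\alpha$, $q$ and the loss.*

*(a) If $\lambda_n\le c$ and $s^\nu\lambda_n\ge C$, then every solution of (1) with $\lambda\ge\lambda_n$ satisfies*

$$|\hat\beta-\beta^*|_2^2\ge c\lambda_n^{1/\nu},\qquad |\hat\beta-\beta^*|_1\ge1/4.$$

*(b) If $\lambda_0\le c$ and $s^\nu\lambda_0\ge C$, then for every convex symmetric monotone penalty, $|\hat\beta-\beta^*|_*^2\ge c\lambda_0^{1/\nu}$.*

*(c) If $\lambda_0\le c$ and $s^\nu\lambda_0\ge C$, then for every symmetric monotone penalty,*

$$|\hat\beta-\beta^*|_*^2\ge c\min\{s^{1+2\nu}\lambda_0^4,\ \lambda_0^{2/(1+\nu)}\}.$$

**Remark 3.1** (Sharpness). Let $\lambda_n\to0$, with $s^\nu\lambda_n$ tending to a large constant. Then $s\lambda_n\asymp\lambda_n^{1/(q-1)}\to0$, so part (a) contradicts both bounds in Theorem 3.1(ii). By Lemma 3.2, the conclusion of Theorem 3.1(iii) would give $|\hat\beta-\beta^*|_1\le Cs\lambda_n$. It therefore fails too, although $\eta=0$. Part (a) also matches Theorem 3.1(i). Thus the worst-case squared error grows by a factor of order $\lambda_n^{-2/(q-1)}$ while $s$ changes by a constant factor.

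**Remark 3.2.** Theorem 2 of the preprint [22], in the version cited here, states the rate $\sqrt s\,\lambda_0$ for (1). It assumes i.i.d. data, coordinatewise fourth moments, bounded $|\beta^*|_1$, restricted eigenvalue bounds and small $s^2(\log p)/n$. The models in Remark 3.1 with $\lambda_n=\lambda_0$ meet these conditions, so that statement needs a further hypothesis.

## 4. Logistic Regression without a Scaling Condition

Theorem 3.2 relies on the bounded slope of the loss, so we let the slope grow. With $\mu(z)=1/(1+e^{-z})$, define

$$\psi(z,y)=(1+|z|/4)(\mu(z)-y),\qquad R^w(z,y)=\int_0^z\psi(t,y)\,dt.$$

The weight keeps the score unbiased. Such losses belong to the proper composite family of [12], and an exponentially growing one was used for Ising models in [17]. Let $\hat\beta^w$ solve (1) with $R^w$ in place of $R$, and let $D^w$ be the corresponding version of $D$.

**Lemma 4.1.** *The loss $R^w$ is convex in $z$. In the logistic model under Assumptions 1–4, with probability at least $1-(2p)^{-1}$,*

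$$8D^w(\Delta)\ge\kappa|\Delta|_2^2-C\lambda_n|\Delta|_1^2\qquad\text{for all }\Delta\in\mathbb R^p.$$

**Theorem 4.1.** *In the logistic model under Assumptions 1–4, let $\lambda=C_1\lambda_n$ with $C_1$ a sufficiently large constant. For every $s$, with probability at least $1-p^{-1}$,*

$$|\hat\beta^w-\beta^*|_2^2\le C\min(s\lambda_n^2,\lambda_n),\qquad |\hat\beta^w-\beta^*|_1\le C\min(s\lambda_n,1).$$

For i.i.d. data this rate is optimal, by the following standard bound (compare [10]).

**Proposition 4.1.** *If $p\ge n^2$ and $\lambda_0\le c$, then for every estimator $\bar\beta$ there is a model in $\mathcal P(s)$ with $\mathbb P\{|\bar\beta-\beta^*|_2^2\ge c\min(s\lambda_0^2,\lambda_0)\}\ge1/2$.*

The table gives the order of the worst-case squared error over $\mathcal P(s)$ in the norm (3), for $q=6$, $p\ge n^2$ and small $\lambda_0$. The penalties are symmetric monotone.

| Estimator | $s^{5/4}\lambda_0\le c$ | $s^{5/4}\lambda_0\ge C$ |
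|---|---|---|
| Robust Lasso, or likelihood with the best convex penalty | $s\lambda_0^2$ | $\lambda_0^{4/5}$ |
| Likelihood with the best penalty | $s\lambda_0^2$ | at least $\min(s^{7/2}\lambda_0^4,\lambda_0^{8/9})$ |
| $\hat\beta^w$, and the minimax rate | $s\lambda_0^2$ | $\min(s\lambda_0^2,\lambda_0)$ |

For any $q\ge6$, the ratio of the bound in Corollary 3.1(c) to the minimax rate diverges whenever $\lambda_0\to0$ and $s^\nu\lambda_0\to\infty$.

## 5. Discussion

The scaling conditions of [4] for the robust Lasso can be relaxed to the exponent $(q-1)/(q-2)$ and no further. In logistic regression, going beyond it is possible with a different convex loss.

Several questions remain. For nonconvex penalties we have located the threshold, but not the exact rate above it. The lower bounds do not cover coordinate-specific weights, local minimizers or $p<n^2$. They also do not apply to Theorems 3.1 and 3.2 of [4], which bound higher moments of all linear combinations of the covariates. The factor $\log n$ in $\lambda_n$ comes from the Bernstein inequality below, and we have not tried to remove it.

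## References

[1] Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Stat. 4* (2010), 384–414.

[2] Bellec, P. C. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[3] Fan, J., Wang, W., and Zhu, Z. A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *Ann. Statist. 49* (2021), 1239–1266.

[4] Han, Y., Tsay, R. S., and Wu, W. B. High dimensional generalized linear models for temporal dependent data. *Bernoulli 29* (2023). Result numbers refer to the submitted manuscript.

[5] Lecué, G., and Mendelson, S. Necessary moment conditions for exact reconstruction via basis pursuit. arXiv:1404.3116.

[6] Loh, P.-L., and Wainwright, M. J. Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist. 45* (2017), 2455–2482.

[7] Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci. 27* (2012), 538–557.

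[8] Pathak, R., and Ma, C. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

[9] Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* (1980–81), exposé 5.

[10] Raskutti, G., Wainwright, M. J., and Yu, B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory 57* (2011), 6976–6994.

[11] Ravikumar, P., Wainwright, M. J., and Lafferty, J. D. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist. 38* (2010), 1287–1319.

[12] Reid, M. D., and Williamson, R. C. Composite binary losses. *J. Mach. Learn. Res. 11* (2010), 2387–2422.

[13] Rudelson, M., and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math. 61* (2008), 1025–1045.

[14] van de Geer, S. A. High-dimensional generalized linear models and the lasso. *Ann. Statist. 36* (2008), 614–645.

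[15] van de Geer, S., and Müller, P. Quasi-likelihood and/or robust estimation in high dimensions. *Statist. Sci. 27* (2012), 469–480.

[16] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] Vuffray, M., Misra, S., Lokhov, A., and Chertkov, M. Interaction screening: Efficient and sample-optimal learning of Ising models. In *Advances in Neural Information Processing Systems* (2016).

[18] Wainwright, M. J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory 55* (2009), 2183–2202.

[19] Wu, W. B. Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA 102* (2005), 14150–14154.

[20] Zhang, D. Robust estimation of the mean and covariance matrix for high dimensional time series. *Statist. Sinica 31* (2021), 797–820.

[21] Zhang, Y., Wainwright, M. J., and Jordan, M. I. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat. 11* (2017), 752–799.

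[22] Zhu, Z. Taming the heavy-tailed features by shrinkage and clipping. Preprint, arXiv:1710.09020, version bearing this title.

## Appendix A: Concentration Inequalities

We use Theorem 2.1 of [20], restated as Theorem A.3 in [4]. If $\mathbb EG_i=0$, $|G_i|\le M$ and $n\ge\max\{4,\log(\rho^{-1})/2\}$, then for $x>0$,

$$\mathbb P\Big(\sum_{i=1}^nG_i\ge x\Big)\le\exp\Big\{-\frac{x^2}{C_\rho\big(n\|G_\cdot\|_{2,\mathrm{GMC}}^2+M^2+M(\log n)^2x\big)}\Big\}.$$

Consequently, if $|G_i|\le M$ and $\delta_{i,2}(G)\le\sigma\rho_1^i$ for all $i\ge0$, with $\rho_1\in[1/2,1)$, then for every $N\ge1$,

$$\mathbb P\big\{|(P_n-P)G|>C_{\rho_1}(\sigma\sqrt N\lambda_n+MN\lambda_n^2)\big\}\le2p^{-10N}.\tag{5}$$

For i.i.d. data, the classical Bernstein inequality gives (5) with $\lambda_n=\lambda_0$, since $\operatorname{Var}(G_0)\le\sum_i\delta_{i,2}(G)^2$.

Write $G\in\mathcal G_t$ if $\|G_0\|_t\le C$ and $\delta_{i,t}(G)\le C\rho_1^i$, where $C$ and $\rho_1<1$ depend only on the constants in the assumptions. We use three closure properties.

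- Lipschitz maps and linear combinations with bounded $\ell_1$ norm preserve $\mathcal G_t$.
- By Hölder's inequality, $\mathcal G_t\cdot\mathcal G_u\subset\mathcal G_v$ when $1/t+1/u=1/v$.
- A member of $\mathcal G_2$ bounded by a constant lies in $\mathcal G_t$ for each fixed $t>2$, since $\delta_{i,t}^t\le C\delta_{i,2}^2$.

Put $z=X^\top\beta^*$ and $\tilde z=\widetilde X^\top\beta^*$. Then $\widetilde X_j,\tilde z,Y\in\mathcal G_6$. Since $\mathbb E(X_j-\widetilde X_j)^2\le\tau^{-4}\mathbb EX_j^6$,

$$\max_j\|X_j-\widetilde X_j\|_2+\|z-\tilde z\|_2\le C\lambda_n.\tag{6}$$

**Lemma A.1.** *Let $H_n=P_nr''(\tilde z)\widetilde X\widetilde X^\top$ and $V_j=(|\widetilde X_j|-m)_+$. Under Assumptions 1–3, with probability at least $1-p^{-1}$,*

$$|\nabla\mathcal R_n(\beta^*)|_\infty+|H_n-H|_\infty+|P_n\widetilde X\widetilde X^\top-\Sigma|_\infty\le C\lambda_n,\qquad \max_jP_nV_j^2\le C\zeta.$$

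**Proof.** The processes $\widetilde X_j(r'(\tilde z)-Y)$, $r''(\tilde z)\widetilde X_j\widetilde X_l$, $\widetilde X_j\widetilde X_l$ and $V_j^2$ lie in $\mathcal G_2$ and are bounded by $C/\lambda_n$. There are at most $4p^2$ of them. By (5) with $N=1$, all their averages are within $C\lambda_n$ of their means with the stated probability.

We have $\mathbb E\widetilde X_j(r'(z)-Y)=0$. Hence (6) and the Cauchy–Schwarz inequality put the first three means within $C\lambda_n$ of $0$, $H_{jl}$ and $\Sigma_{jl}$, respectively. Finally, $\mathbb EV_j^2\le K^qm^{2-q}=K^q\zeta$ and $\lambda_n\le\zeta$. □

For the full square $(Z^\top\Delta)^2$, the next inequality would follow entry by entry. For its positive part we use Maurey's random approximation [9] at all scales, in the spirit of [13].

**Theorem A.1.** *Suppose $Z_j\in\mathcal G_4$ and $|Z_j|\le\lambda_n^{-1/2}$ for $1\le j\le p$. With probability at least $1-(2p)^{-1}$,*

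$$|(P_n-P)(Z^\top\Delta)_+^2|\le C\lambda_n|\Delta|_1^2\qquad\text{for all }\Delta\in\mathbb R^p.$$

**Proof.** Put $f(t)=t_+^2$. For $N=1,2,4,\ldots$, let $\mathcal A_N$ be the set of averages of $N$ signed coordinate vectors, so that $|\mathcal A_N|\le(2p)^N$. For $u,v\in\mathcal A_N$ define

$$g_{u,v}=\tfrac12f(Z^\top u)+\tfrac12f(Z^\top v)-f\big(Z^\top(u+v)/2\big),\qquad \sigma_{u,v}=\|Z^\top(u-v)\|_4.$$

Since $f$ is convex and $f'$ is 2-Lipschitz, $0\le g_{u,v}\le(Z^\top(u-v))^2/4$.

Let $M_N=\lambda_n^{-1}N^{-3/2}$ and $\bar g_{u,v}=\min(g_{u,v},M_N)$. The last bound gives $\delta_{i,2}(\bar g_{u,v})\le\sigma_{u,v}^2/2$. The inequality

$$|f(t)-f(t')|\le(|t|+|t'|)|t-t'|\tag{7}$$

gives $\delta_{i,2}(\bar g_{u,v})\le C\rho_1^i$. A weighted geometric mean of the two is $C\sigma_{u,v}^{3/2}\rho_1^{i/4}$.

Apply (5) to each $\bar g_{u,v}$. Apply it also, with $N=1$, to $f(\pm Z_j)$ and $\lambda_nZ_j^4$, which lie in $\mathcal G_2$ and are bounded by $1/\lambda_n$. The total failure probability is at most $6p^{-9}+2\sum_N(2p)^{2N}p^{-10N}\le(2p)^{-1}$. Outside this event, for all $j,N,u,v$,

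$$|(P_n-P)f(\pm Z_j)|\le C\lambda_n,\qquad P_nZ_j^4\le C,\qquad |(P_n-P)\bar g_{u,v}|\le C\lambda_n\big(\sigma_{u,v}^{3/2}N^{1/2}+N^{-1/2}\big).\tag{8}$$

By homogeneity let $|\Delta|_1=1$. Independently of the data, draw i.i.d. vectors equal to $\operatorname{sgn}(\Delta_j)e_j$ with probability $|\Delta_j|$, and write $\mathbb E'$ for expectation over them. Let $u_N$ be the average of the first $N$ and $v_N$ the average of the next $N$. Then $u_{2N}=(u_N+v_N)/2$ and $u_N\to\Delta$ almost surely. Telescoping gives

$$f(Z^\top\Delta)=\mathbb E'f(Z^\top u_1)-\sum_{N=1,2,4,\ldots}\mathbb E'g_{u_N,v_N}.\tag{9}$$

Expanding the fourth moment of a centered i.i.d. sum,

$$\mathbb E'(Z^\top(u_N-v_N))^4\le CN^{-2}\sum_j|\Delta_j|Z_j^4.$$

By Jensen's inequality, $\mathbb E'\sigma_{u_N,v_N}^{3/2}\le CN^{-3/4}$. Also $0\le g-\bar g\le g^2/M_N$, so

$$0\le\mathbb E'(g_{u_N,v_N}-\bar g_{u_N,v_N})\le C\lambda_nN^{-1/2}\sum_j|\Delta_j|Z_j^4.$$

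With (8), these give $|(P_n-P)\mathbb E'g_{u_N,v_N}|\le C\lambda_nN^{-1/4}$. The series in (9) has nonnegative terms and may be integrated termwise. Summing over dyadic $N$ completes the proof. □

## Appendix B: Proofs of Main Theorems

**Proof of Lemma 3.1.** Work on the event of Lemma A.1. Put $U=\widetilde X^\top\Delta$ and $V=\sum_j|\Delta_j|V_j$. Then

$$|U|\le m|\Delta|_1+V,\qquad P_nV^2\le C\zeta|\Delta|_1^2,\qquad P_nU^2\le K|\Delta|_2^2+C\lambda_n|\Delta|_1^2.\tag{10}$$

For $\theta\in(0,1]$, Taylor's formula and Assumption 1 give

$$2\theta^{-2}D(\theta\Delta)\ge\Delta^\top H_n\Delta-KP_n\big[U^2\min(1,\theta|U|)\big].$$

By (10), either $|U|\le2m|\Delta|_1$ or $|U|\le2V$. Therefore

$$U^2\min(1,\theta|U|)\le2\theta m|\Delta|_1U^2+4V^2.$$

Choose $\theta=(1+4K^2m|\Delta|_1/\kappa)^{-1}$, so that $2K\theta m|\Delta|_1\le\kappa/(2K)$. Since $\Delta^\top H_n\Delta\ge\kappa|\Delta|_2^2-C\lambda_n|\Delta|_1^2$, we obtain

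$$2\theta^{-2}D(\theta\Delta)\ge\tfrac\kappa2|\Delta|_2^2-C\zeta|\Delta|_1^2.$$

Convexity gives $D(\theta\Delta)\le\theta D(\Delta)$, a rescaling step familiar from [14], and the lemma follows. □

**Proof of Theorem 3.1.** Work on the same event, with $C_1$ so large that $|\nabla\mathcal R_n(\beta^*)|_\infty\le\lambda/2$. Let $\beta=\beta^*+\Delta$ have objective value at most that of $\beta^*$. Then

$$0\le D(\Delta)\le\tfrac\lambda2|\Delta|_1+\lambda(|\beta^*|_1-|\beta|_1).$$

Since $|\beta^*|_1-|\beta|_1\le2\min(L,|\Delta_S|_1)-|\Delta|_1$, it follows that

$$|\Delta|_1\le4\min(L,\sqrt s|\Delta|_2),\qquad D(\Delta)\le\tfrac32\lambda|\Delta|_1.\tag{11}$$

In particular minimizers exist. Lemma 3.1 and $m\lambda_n=\zeta$ now give

$$|\Delta|_2^2\le C\lambda_n|\Delta|_1+C\zeta|\Delta|_1^2.$$

Part (i) follows from $|\Delta|_1\le4L$. For (ii), use $|\Delta|_1\le4\sqrt s|\Delta|_2$. The last term is then absorbed on the left, because $s\zeta=(s^\nu\lambda_n)^{1/\nu}$ is small.

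For (iii) we use the primal-dual witness method of [18]. Let $\check\beta=\beta^*+\Delta$ minimize the objective among vectors supported on $S$. The argument above applies to $\check\beta$, so it obeys the bounds in (ii). As $s\lambda_n\le s\zeta\le1$, (10) gives $P_nU^2\le Cs\lambda_n^2$. Write $\nabla\mathcal R_n(\check\beta)=H\Delta+Q$, where

$$Q=\nabla\mathcal R_n(\beta^*)+(H_n-H)\Delta+P_n\widetilde X\varrho,\qquad \varrho=r'(\tilde z+U)-r'(\tilde z)-r''(\tilde z)U.$$

We have $|\varrho|\le K\min(U^2,|U|)$ and $|\widetilde X_j|\le m+V_j$. Hence

$$|P_n\widetilde X_j\varrho|\le KmP_nU^2+K(P_nV_j^2\,P_nU^2)^{1/2}\le C\lambda_n\big(s\zeta+\sqrt{s\zeta}\big).$$

Also $|(H_n-H)\Delta|_\infty\le Cs\lambda_n^2\le C\lambda_ns\zeta$. Taking first $C_1$ large and then $c$ small gives $|Q|_\infty\le(1-\eta)\lambda/4$.

Optimality on $S$ gives $|H_{SS}\Delta_S+Q_S|_\infty\le\lambda$. This yields the $\ell_\infty$ bound for $\check\beta$, and also

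$$|\nabla_{S^c}\mathcal R_n(\check\beta)|_\infty\le\eta(\lambda+|Q|_\infty)+|Q|_\infty\le\tfrac{1+\eta}2\lambda.$$

By convexity and optimality on $S$, the objective at any $\beta$ exceeds its value at $\check\beta$ by at least $\frac{1-\eta}2\lambda|\beta_{S^c}|_1$. Every solution of (1) is therefore supported on $S$, and can serve as $\check\beta$. □

**Proof of Lemma 3.2.** The law of $X$ is symmetric. The predictor $X^\top\beta^*$ equals $\xi'b\sqrt k$ on type 2 and vanishes otherwise. By (4), $\mathbb E|X_j|^q\le1+2^q\le3^q$. Taking $\varepsilon_i=(X_i,Y_i)$, Assumption 2 holds with $K=6$.

For $l=1,2$, let $u_l=k^{-1/2}\mathbf 1_{S_l}$, and let $\Pi_l$ project onto the vectors supported on $S_l$ with zero sum. Let $\Pi_3$ project onto the coordinates in $S_3$. Since $\sum_{a\ge2}h_ah_a^\top=kI-\mathbf 1\mathbf 1^\top$,

$$\Sigma=(u_1-u_2)(u_1-u_2)^\top+\varpi u_2u_2^\top+\frac{\varpi k}{k-1}(\Pi_1+\Pi_2)+\varpi\Pi_3.$$

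On the span of $u_1,u_2$ this has determinant $\varpi$ and trace $2+\varpi$. All eigenvalues of $\Sigma$ therefore lie in $[1/10,7/3]$.

The matrix $H$ is the same sum with each term multiplied by $r''(0)$ or $r''(b\sqrt k)$, both at least $1/6$. Hence $\lambda_{\min}(H)\ge1/60$ and $H_{S^cS}=0$. Moreover $H_{SS}^{-1}$ is a combination of $\Pi_1,\Pi_2$ and the four matrices $u_lu_{l'}^\top$, with coefficients at most 60 in absolute value. Each of these has $\|\cdot\|_\infty\le2$. Finally, $|S|=2k$ and $|\beta^*|_1=2bk$. □

**Proof of Theorem 3.2.** Taking $c$ small forces $n$, $p$ and $n/\log p$ to be large. Also $k\le\lambda_0^{-2}\le n$, so $|S_3|\ge p/2$. Split the empirical loss by type:

$$\mathcal R_n(\beta)=\mathcal R^{(0)}(\beta_{S_1},\beta_{S_2})+\mathcal R^{(1)}(\beta_{S_1})+\mathcal R^{(2)}(\beta_{S_2})+\mathcal R^{(3)}(\beta_{S_3}).$$

Truncation at $\tau\ge1$ does not affect $\mathcal R^{(1)}$ or $\mathcal R^{(3)}$. None of the events below involves $\tau$ or $\Omega$.

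*Step 1: shrinking $\beta_{S_1}$ costs little.* By Markov's inequality, with probability at least $1-\alpha/4$ there are at most $4n\pi/\alpha$ rows of type 0. Then, by (4), $\mathcal R^{(0)}$ is $Ck^{-\nu}$-Lipschitz in the $\ell_1$ norm for every $\tau$.

For $|x|\le1$, put $\ell_x(t)=\frac{1+x}2\ell(t)+\frac{1-x}2\ell(-t)$. We claim that

$$\ell_x(0)-\inf_t\ell_x(t)\le Cx^2.$$

Indeed, $\ell_x$ is convex, $\ell_x'(0)=x\ell'(0)$, and $\ell_x''\ge c$ on a fixed interval around zero. This proves the claim for $|x|$ below a small constant. For the other $x$, use $\ell_x\ge0$ and $\ell_x(0)=\ell(0)$.

Let $N_a$ count the rows of type 1 built from $h_a$, and let $x_a$ be the average of $(2Y_i-1)\xi_i$ over them, or zero if there are none. Then $n\mathcal R^{(1)}(\beta_{S_1})=\sum_aN_a\ell_{x_a}(h_a^\top\beta_{S_1})$. The responses on these rows are fair coins, so $\mathbb E\sum_aN_ax_a^2\le k$. With probability at least $1-\alpha/4$, therefore, $\mathcal R^{(1)}(0)-\inf\mathcal R^{(1)}\le Ck/n$.

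On both events, convexity of $\mathcal R^{(1)}$ gives, for all $\beta$ and $\theta\in[0,1]$,

$$\mathcal R_n(\beta-\theta\beta_{S_1})-\mathcal R_n(\beta)\le C_2k/n+C_2\theta k^{-\nu}|\beta_{S_1}|_1.\tag{12}$$

*Step 2: proof of (i).* Compare $\hat\beta$ with $\hat\beta-\hat\beta_{S_1}$. If $k^\nu\lambda\ge2C_2$, then optimality and (12) give

$$|\hat\beta_{S_1}|_1\le\frac{2C_2k}{n\lambda}\le\frac{2C_2k\lambda_0}{\log p}\le\frac{bk}2.$$

Hence $|(\hat\beta-\beta^*)_{S_1}|_1\ge bk/2$, and the $\ell_2$ bound follows from the Cauchy–Schwarz inequality.

*Step 3: many spurious covariates have a large gradient.* Condition on the types. With probability tending to one, the number $n_3$ of rows of type 3 is at least $n/5$. Let $W$ have entries $(2Y_i-1)X_{ij}$, for $i$ of type 3 and $j\in S_3$. These are independent uniform signs, and

$$g(\gamma):=\nabla\mathcal R^{(3)}(\gamma)=n^{-1}W^\top\ell'(W\gamma),$$

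with $\ell'$ applied entrywise. Put $d=4\lceil\lambda_0^{-2}\rceil$, so that $d\ge4k$ and $d\log p\le8n$.

For a fixed set $J$ of $d$ columns, $\|W_J\|_{\mathrm{op}}\le C(\sqrt{n_3}+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ [16, Theorem 4.4.5]. Take $t=3\sqrt n$ and a union bound over at most $e^{8n}$ sets. With probability at least $1-2e^{-n}$,

$$\|W_J\|_{\mathrm{op}}\le C\sqrt n\qquad\text{whenever }|J|\le d.\tag{13}$$

Sort the entries of $\gamma$ by magnitude and cut them into blocks of size $d$. The $\ell_2$ norms of the blocks sum to at most $|\gamma|_2+|\gamma|_1/\sqrt d$. Thus $|W\gamma|_2\le C\sqrt n|\gamma|_*$, and since $\ell''$ is bounded,

$$|g_J(\gamma)-g_J(0)|_2\le C|\gamma|_*\qquad\text{for all }\gamma\text{ and }|J|\le d.\tag{14}$$

Next split the rows of $W$ into $l=\lfloor(\log p)/10\rfloor$ groups, each of size at least $n_3/(2l)$. By the Paley–Zygmund inequality and symmetry, a sum of $N$ independent signs is at least $\sqrt N/2$ with probability at least $3/32$. Hence each column sum of $W$ is at least $c\sqrt{n\log p}$ with probability at least $(3/32)^l\ge p^{-1/4}$.

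The number of such columns is binomial with mean at least $p^{3/4}/2\ge n^{3/2}/2\ge2d$. By Chebyshev's inequality, with probability tending to one there is $J\subset S_3$ with

$$|J|=d,\qquad |g_j(0)|\ge2c_1\lambda_0\quad\text{for }j\in J.\tag{15}$$

For large $n$, the events of Steps 1 and 3 hold together with probability at least $1-\alpha$.

*Step 4: exchanging signal for noise.* Put $\Delta=\hat\beta-\beta^*$ and $\gamma=\hat\beta_{S_3}=\Delta_{S_3}$. Suppose $|\Delta|_*<c_0b\sqrt k$ for a small constant $c_0$. In particular $|\gamma|_*\le c_0$ and $|\hat\beta_{S_1}|_1\le2bk$.

At most $16c_0^2k\le k/2$ coordinates have $|\Delta_j|>b/4$. So there is $S'\subset S_1$ of size $k/2$ on which $\hat\beta_j\ge b/2$. By (14) and (15), at most $Cc_0^2\lambda_0^{-2}\le d/2$ indices in $J$ have $|g_j(\gamma)|<c_1\lambda_0$. So there is $J'\subset J$ of size $k/2$ on which

$$|g_j(\gamma)|\ge c_1\lambda_0,\qquad |\gamma_j|\le b/4.$$

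Set $v=-\sum_{j\in J'}\operatorname{sgn}(g_j(\gamma))e_j$ and $\beta(t)=\hat\beta-\hat\beta_{S_1}+tv$. For $0\le t\le b/4$, the entries of $\beta(t)$ vanish on $S'$ and are at most $b/2$ in magnitude on $J'$. After exchanging these two sets of coordinates, $\beta(t)$ is dominated entrywise in magnitude by $\hat\beta$. Therefore

$$\Omega(\beta(t))\le\Omega(\hat\beta)<\infty,\qquad 0\le t\le b/4.\tag{16}$$

Let $t_0=c_2\lambda_0$, with $c_2\le1/4$ a small constant. Then $t_0\le b/4$, and by Taylor's formula and (13),

$$\mathcal R^{(3)}(\gamma+t_0v)-\mathcal R^{(3)}(\gamma)\le-c_1t_0\lambda_0k/2+Ct_0^2k\le-c_3k\lambda_0^2.$$

Put $\beta^\theta=\hat\beta-\theta\hat\beta_{S_1}+t_0v$. Combining the last display with (12),

$$\mathcal R_n(\beta^\theta)-\mathcal R_n(\hat\beta)\le k\lambda_0^2\Big(\frac{C_2}{\log p}+\frac{2C_2\theta b}{k^\nu\lambda_0^2}-c_3\Big).\tag{17}$$

For (iii), take $\theta=1$. Then $\beta^\theta=\beta(t_0)$ has no larger penalty than $\hat\beta$ by (16), and (17) is negative when $k^\nu\lambda_0^2\ge Cb$.

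For (ii), take $\theta=4t_0/b\le1$. Then $\beta^\theta=(1-\theta)\hat\beta+\theta\beta(b/4)$ has no larger penalty, by (16) and convexity. Since $\theta b\le\lambda_0$, (17) is negative when $k^\nu\lambda_0\ge C$.

In both cases this contradicts the optimality of $\hat\beta$. □

**Proof of Corollary 3.1.** Let $C'\ge2$ be a valid constant $C$ in Theorem 3.2.

For (a), let $k$ be the least power of two with $k^\nu\lambda_n\ge C'$, and let $b=1/(2k)$. Then $k\asymp\lambda_n^{-1/\nu}$, and $2k\le s$ if $s^\nu\lambda_n\ge4^\nu C'$. Since $\nu>1$, for small $\lambda_n$ we have $k\ge4$ and $b\ge\lambda_n\ge\lambda_0$. Apply Lemma 3.2 and Theorem 3.2(i). For (b), make the same choice with $\lambda_0$ and apply Theorem 3.2(ii).

For (c), let $k$ be the largest power of two with $2k\le\min(s,\lambda_0^{-2/(1+\nu)})$, and let $b=k^\nu\lambda_0^2/C'$. Then $2bk\le1$. Moreover

$$k^\nu\lambda_0\ge4^{-\nu}\min\{s^\nu\lambda_0,\ \lambda_0^{(1-\nu)/(1+\nu)}\}\ge C',$$

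so $b\ge\lambda_0$ and $k\ge4$. Theorem 3.2(iii) gives a squared error of at least $cb^2k\asymp k^{1+2\nu}\lambda_0^4$, which is the stated bound. □

**Proof of Lemma 4.1.** For $t\ne0$,

$$\partial_t\psi(t,0)=\mu(t)\big\{\operatorname{sgn}(t)/4+(1+|t|/4)(1-\mu(t))\big\}\in[\mu(t)/4,\ 5/4].$$

The lower bound uses $1-\mu(t)\ge1/2$ for $t<0$, and the upper bound uses $\mu(1-\mu)\le e^{-|t|}$. Also $\psi(t,1)=-\psi(-t,0)$. Hence $R^w$ is convex and $\psi$ is Lipschitz in its first argument.

Since $\mu$ is increasing, the remainder $R^w(t+u,y)-R^w(t,y)-\psi(t,y)u$ is at least $\mu(t)u_+^2/8$ for $y=0$, and at least $(1-\mu(t))(-u)_+^2/8$ for $y=1$. Define the bounded Lipschitz function

$$\phi(t,y)=(1-y)\sqrt{\mu(t)}-y\sqrt{1-\mu(t)},\qquad y\in\{0,1\},$$

and put $Z=\phi(\tilde z,Y)\widetilde X$ and $Z^0=\phi(z,Y)X$. We have shown that $8D^w(\Delta)\ge P_n(Z^\top\Delta)_+^2$.

Each $Z_j$ lies in $\mathcal G_{12}\cdot\mathcal G_6\subset\mathcal G_4$ and is bounded by $\tau$. Theorem A.1 therefore replaces $P_n$ by $P$ at a cost of $C\lambda_n|\Delta|_1^2$. By (6),

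$$\|Z_j-Z_j^0\|_{3/2}\le\|\widetilde X_j-X_j\|_2+C\|X_j\|_6\|\tilde z-z\|_2\le C\lambda_n.$$

So (7) and Hölder's inequality replace $Z$ by $Z^0$ at the same cost. Finally, conditioning on $X$,

$$\mathbb E(\Delta^\top Z^0)_+^2=\mathbb E\,\mu(z)(1-\mu(z))\big\{(X^\top\Delta)_+^2+(-X^\top\Delta)_+^2\big\}=\Delta^\top H\Delta\ge\kappa|\Delta|_2^2.\qquad\square$$

**Proof of Theorem 4.1.** The process $\widetilde X_j\psi(\tilde z,Y)$ is a product of three members of $\mathcal G_6$, so it lies in $\mathcal G_2$. It is bounded by $\tau(1+L\tau/4)\le C/\lambda_n$. Its mean is $O(\lambda_n)$ by (6), because $\psi$ is Lipschitz and $\mathbb E\widetilde X_j\psi(z,Y)=0$.

By (5), with probability at least $1-(2p)^{-1}$ the gradient at $\beta^*$ has $\ell_\infty$ norm at most $\lambda/2$. Then (11) holds with $D^w$ and $\Delta=\hat\beta^w-\beta^*$. Lemma 4.1 and $|\Delta|_1\le4L$ give

$$|\Delta|_2^2\le C\lambda_n|\Delta|_1\le C\lambda_n\min(L,\sqrt s|\Delta|_2).$$

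Both bounds follow from this and (11). □

**Proof of Proposition 4.1.** Let the covariates be independent uniform signs, and put $s'=\min(s,\lfloor1/\lambda_0\rfloor)\le p^{1/4}$. By the Varshamov–Gilbert bound, there are at least $\exp(cs'\log p)$ sets of size $s'$ whose pairwise symmetric differences have size at least $s'/2$.

To each set attach the vector equal to $c_0\lambda_0$ on it and zero elsewhere, with $c_0\le1$. These vectors have $\ell_1$ norm at most one, so $H\succeq I/6$ and the models lie in $\mathcal P(s)$. Their squared distances are at least $c_0^2s'\lambda_0^2/2$. Since $r''\le1/4$, the Kullback–Leibler divergences between the sample laws are at most $n|\beta-\beta'|_2^2/8\le c_0^2s'(\log p)/4$. Fano's inequality with $c_0$ small gives the result. □
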